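# Adaptive Restart at Strict Saddles: The Standard Tests Are Safe, but Not Every Test Is

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods are usually run with a restart test, and guarantees of convergence to a critical point often hold whichever test is used. We show that the test can decide whether that critical point is a saddle. For APG-restart and for Nesterov's method we 1) give a Kraft-type inequality on the test under which almost no run stays near a strict saddle; 2) verify it for the function value test, the gradient test, and the gradient norm test with factor at most $1/2$, at every admissible step size and every strict saddle, and deduce global avoidance theorems; and 3) prove that the gradient norm test with a factor close to $1$ can lead an open set of initial points to a nondegenerate saddle of an analytic function.

## 1 Introduction

Restart is the usual remedy for the oscillations of momentum methods [O'Donoghue and Candès, 2015]. Zhou et al. [2020] proposed APG-restart for nonconvex problems and analyzed it under an arbitrary restart schedule. They observed that this covers every adaptive restart test, because a test produces some schedule along each run.

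That argument is valid for guarantees that hold run by run. It is not valid for the main second-order guarantee of gradient methods, namely that *almost every* run avoids strict saddles [Lee et al., 2019]. A test chooses among uncountably many schedules according to the initial point, and an uncountable union of null sets need not be null. So we ask: **which restart tests preserve saddle avoidance?**

There are three difficulties. *(a)* The iteration map is discontinuous and the periods need not stabilize, so stable manifold theorems do not apply. *(b)* Near a saddle the leading term of a test can vanish. At such a *tie* the tiny unstable component of the iterate decides the restart, and the test becomes a feedback controller for that component. Ties depend on the direction of the gradient, so a generic step size does not exclude them. *(c)* Periods can be arbitrarily long, and saddles can be degenerate or non-isolated.

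### 1.1 Our Contributions

We treat smooth problems, since under constraints even projected gradient descent can be attracted by a saddle [Nouiehed et al., 2018].

- We give a criterion that weighs the possible restart times against the contraction achieved at each. It implies that the runs staying near a strict saddle start from a null set (Theorem 1).
- The function value test, the gradient test, and the gradient norm test with factor $\rho\le1/2$ satisfy the criterion (Theorem 2). No assumption is made on the spectrum at the saddle, and ties are allowed.
- For analytic objectives this gives global avoidance under any finite cap on the period. For Nesterov's method at generic saddles no cap is needed (Theorem 3).
- Some condition on the test is necessary. For every $\rho$ close to $1$, the gradient norm test can converge to a strict saddle from an open set (Theorem 4).

### 1.2 Related Works

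**Saddle avoidance.** Lee et al. [2019] treat fixed iteration maps, and Muşat and Boumal [2026] treat predetermined sequences of maps. O'Neill and Wright [2019] and Dixit et al. [2023] treat momentum methods without restart, for almost every *pair* of initial iterates. Jin et al. [2018] and Li and Lin [2023] escape saddles by injecting noise. The closest work is that of Muşat and Boumal [2025]. They face a discontinuous line search and modify it so that the step size eventually stops changing. We use their passage from local to global statements, but we allow the period to keep changing forever. We know of no earlier avoidance theorem for deterministic adaptive restart.

**Restart tests and tools.** The function value and gradient tests are due to O'Donoghue and Candès [2015]. The gradient norm test is the smooth form of criteria of Nesterov [2013] and Lin and Xiao [2015]. Kindermann [2021] identified the residual polynomials of Nesterov's method in terms of Gegenbauer polynomials. Our counterexample uses overlapping expanding branches, as in the blenders of Bonatti and Díaz [1996]. Our criterion is in the spirit of the data-rate theorem of control [Nair and Evans, 2004].

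## 2 Preliminaries

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is $C^3$ and $\nabla f$ is $L$-Lipschitz.

This assumption is in force throughout. A set is *null* if it has Lebesgue measure zero.

**Definition 1** (Strict saddle). A critical point $x^*$ is a strict saddle if $H=\nabla^2f(x^*)$ has a negative eigenvalue.

We use three known facts.

- **(F1)** If a $C^1$ map has nonsingular Jacobian almost everywhere, then preimages of null sets are null [Ponomarev, 1987].
- **(F2)** If $h$ is entire and $h(s_0)\ne0$, the number of zeros in $|s-s_0|\le R/e$ is at most the mean of $\log|h(s)/h(s_0)|$ over $|s-s_0|=R$. This follows from Jensen's formula.
- **(F3)** Let $f$ be analytic and $(\xi_t)$ bounded. Suppose $f(\xi_t)-f(\xi_{t+1})\ge c\|\nabla f(\xi_t)\|\|\xi_{t+1}-\xi_t\|$ with $c>0$, and that equal consecutive values force equal points. Then $\xi_t$ converges [Absil et al., 2005].

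## 3 Momentum with Adaptive Restart

**Algorithm 1.** *Input:* $\xi_0$, a step size $\beta$, a test, a cap $N\in\{2,3,\dots,\infty\}$, and $\iota\in\{0,1\}$.

For $t=0,1,\dots$, set $x_0=y_0=\xi_t$ and iterate
$$z_j=(1-\alpha_j)y_j+\alpha_jx_j,\qquad x_{j+1}=x_j-\lambda_j\nabla f(z_j),\qquad y_{j+1}=z_j-\beta\nabla f(z_j).$$
Let $R_j=R_j(\xi_t)$ be the main iterate after $j$ steps. At the first $j\ge1$ for which the test holds or $j=N$, restart from the checkpoint $\xi_{t+1}=R_{j-\iota}(\xi_t)$.

We consider two instances, with the following admissible step sizes.

- **APG** (APG-restart, with the $\lambda_j$ used in the experiments of Zhou et al.): $\alpha_j=\frac2{j+3}$, $\lambda_j=(1+\alpha_j)\beta$, $R_j=x_j$, and $0<\beta\le\frac1{8L}$.
- **NAG** (Nesterov's method): $\alpha_j=\frac2{j+2}$, $\lambda_j=\beta/\alpha_j$, $R_j=y_j$, and $0<\beta\le\frac1L$. Here $z_j=y_j+\frac{j-1}{j+2}(y_j-y_{j-1})$ for $j\ge1$.

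Zhou et al. discard the last step ($\iota=1$), while O'Donoghue and Candès keep it ($\iota=0$). The *run* is the sequence of main iterates that are kept, and $q=j-\iota$ is the *length* of the period.

**Linearized tests.** On the scalar function $ax^2/(2\beta)$ we have $R_j=p_j(a)\xi$ and $z_j=r_j(a)\xi$ for polynomials $p_j,r_j$. Put $\Delta_j=(p_{j-1}-p_j)/a$, which is also a polynomial.

| Test | Restart at step $j$ if | $\tau_j$ | $\iota$ |
|---|---|---|---|
| Function value (FV) | $f(R_j)>f(R_{j-1})$ | $-\Delta_j(p_j+p_{j-1})/2$ | 0 or 1 |
| Gradient (GR) | $\langle\nabla f(z_{j-1}),R_j-R_{j-1}\rangle>0$ | $-\Delta_jr_{j-1}$ | 0 or 1 |
| Gradient norm (GN$_\rho$) | $\Vert\nabla f(R_j)\Vert^2\le\rho^2\Vert\nabla f(\xi)\Vert^2$ | $\rho^2-p_j^2$ | 0 |

*Table 1: Restart tests and their linearizations, with $0<\rho<1$.*

FV and GR never hold at $j=1$, so all periods have length at least $1$. For APG the test GR never holds, and only the cap triggers restarts.

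Fix $j$, let $\xi$ tend to a critical point with Hessian $H$, and put $g=\nabla f(\xi)$. The first $j$ steps stay within $O(\|g\|)$ of $\xi$, where $\nabla f(x)=g+H(x-\xi)+o(\|g\|)$. By induction,
$$\nabla f(R_j)=p_j(\beta H)g+o(\|g\|),\qquad \text{margin}_j=\langle g,\tau_j(\beta H)g\rangle+o(\|g\|^2).\tag{1}$$
Here $\text{margin}_j$ is the signed amount by which the test holds, divided by $\beta$ for FV and GR.

## 4 Saddle Avoidance Analysis

All proofs are in the appendices. We first describe the runs that stay near a strict saddle $x^*$. Let $P$ be the projector onto the negative eigenspace of $H$, and let $B_\delta$ be the open ball of radius $\delta$ about $x^*$.

**Lemma 1** (Dynamics near a saddle). *There are $C>0$ and $1<\eta<\eta^2<\kappa$ such that the following holds for all small $\delta$ and all runs that stay in $B_\delta$ forever, whatever their restart times.*

1. *If the run starts at $\xi$ and $g=\nabla f(\xi)$, then its $k$-th iterate is within $C\eta^k\|g\|$ of $\xi$, and $\|Pg\|\le C\delta\|g\|$.*
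2. *Suppose two runs have $\xi_0'-\xi_0\in\operatorname{range}P$. If all their restart times agree, then $\xi_0'=\xi_0$. If their first $t$ periods have the same lengths, with sum $n$, then*
$$\kappa^n\|\xi_0'-\xi_0\|\le C\|\xi_t'-\xi_t\|\le C^2\|\nabla f(\xi_t)\|^2.\tag{2}$$

By part 2, a single schedule keeps at most one point of each unstable line near the saddle. The difficulty is the number of schedules. The square in (2) is what pays for them.

For a finitely supported probability measure $\nu$, put $T(j)=\int\tau_j\,d\nu$ and
$$J(\nu)=\{1\le j\le N:\ T(i)\le0\text{ for }1\le i<j,\ \text{ and } (T(j)\ge0\text{ or }j=N)\}.$$
These are the steps at which the period can end when ties are broken arbitrarily. Every element of $J(\nu)$, except possibly a largest one, is a zero of $T$.

**Definition 2** (Kraft condition). The test satisfies the Kraft condition if, for all $a\in[0,\beta L]$ and all $\nu$ supported in $[0,a]$,
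$$\sum_{j\in J(\nu)}p_{j-\iota}(a)^2\le1.\tag{K}$$

**Theorem 1** (Local avoidance). *Under (K), every strict saddle is the center of a ball such that the initial points whose runs stay in that ball form a null set.*

**Theorem 2** (Safe tests). *For APG and NAG, every admissible $\beta$ and every cap $N\le\infty$, condition (K) holds for FV, for GR, and for GN$_\rho$ with $\rho\le1/2$.*

The main case is NAG. With a small step size there are very many candidate restart times, and one period may contain many ties. We bound their number by viewing $T$ as an entire function of the iteration counter.

For a global statement, a period must not collapse a set of positive measure. Call $\beta$ *regular* if $\det DR_q\neq0$ almost everywhere for every $q\geq1$.

**Theorem 3** (Global avoidance). *Use one of the tests in Theorem 2.*

1. *If $\beta$ is regular, then for almost every $\xi_0$ the run does not converge to a strict saddle while restarting infinitely often. The proviso on restarts is unnecessary if $N<\infty$ or the test is GN$_\rho$.*
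2. *If $f$ is analytic, all but countably many admissible $\beta$ are regular.*
3. *Let $f$ be analytic and use NAG with FV or GR and $N=\infty$. For all but countably many admissible $\beta$, almost no run converges to a nondegenerate strict saddle whose positive Hessian eigenvalues are simple.*

**Corollary 1.** *Let $f$ be analytic with compact level sets. Use APG or NAG with FV, $\iota=1$, $N<\infty$ and a regular $\beta$. For almost every $\xi_0$, the run converges to a critical point with positive semidefinite Hessian.*

A run with finitely many restarts ends as a run of the unrestarted method. Such runs occur even on strongly convex problems [Bao et al., 2026]. With $N=\infty$, our global results cover them only in the setting of part 3.

## 5 Capture by a Strict Saddle

For $c\in\mathbb R$ define
$$\varphi_c(s,u)=\tfrac12s^2+3\big(\tfrac12u^2+2\cos u-2\big)+(us^2+cs^4)e^{-s^2-u^2}.$$
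This function is analytic, with compact level sets and bounded Hessian. The origin is a saddle with Hessian $\operatorname{diag}(1,-3)$. Let $m=1$ for APG and $m=2$ for NAG.

**Theorem 4** (Unsafe tests).

1. *For every $c$ and every small enough $\beta$ there is a number $\bar w$ with the following property. Use a period of length $m$ if the checkpoint satisfies $u\le\bar ws^2$, and of length $m+1$ otherwise. Then the runs on $\varphi_c$ converge to the origin from a nonempty open set.*
2. *There is $\rho_0<1$ such that, for every $\rho\in(\rho_0,1)$, some $c$ and some admissible $\beta$ make Algorithm 1 with GN$_\rho$ and any cap $N\ge3$ converge to the origin from a nonempty open set. This $\beta$ is regular whenever $\rho$ is transcendental.*

The periods $m$ and $m+1$ have slightly different stable curves, each a parabola to leading order. Between the two curves they push the iterate in opposite directions, so feedback can hold it there. Part 1 works for an interval of step sizes. In part 2, $\beta$ is tuned to $\rho$ to create a tie, and the sum in (K) is close to $2$.

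## 6 Conclusion

For saddle avoidance, adaptive restart tests are not interchangeable with restart schedules. The function value and gradient tests are safe because they wait for enough contraction to outweigh their ties. A test that accepts a small contraction can stabilize a saddle. We leave open the exact threshold for the gradient norm test, which lies in $[1/2,1)$, and the extension to nonsmooth regularizers.

## Appendix A: Proof of Lemma 1

For NAG the *state* is $S=(y,y^-)$, the current and previous main iterates. A step is $z=y+\vartheta(y-y^-)$, $y^+=z-\beta\nabla f(z)$, with $\vartheta\in[0,1]$. For APG the state is $S=(x,w)$ with $w=y-x$, and a step is
$$z=x+(1-\alpha)w,\qquad x^+=x-(1+\alpha)\beta\nabla f(z),\qquad w^+=(1-\alpha)w+\alpha\beta\nabla f(z).\tag{3}$$
A restart puts the state *at rest*, meaning $y^-=y$ or $w=0$.

**Lemma 2.** *Let $1<\eta<\kappa<1+\beta\gamma/2$. Let $H$ be symmetric with spectrum in $[-L,-\gamma]\cup[0,L]$, and let $P$ project onto its negative eigenspace. Replace $\nabla f(z)$ in a step by $Hz+e$. There are $\varepsilon>0$ and seminorms $|\cdot|_{\rm u},|\cdot|_{\rm s}$, whose maximum $|\cdot|$ is a norm, with the following properties. Call $S$ expanding if $|S|=|S|_{\rm u}$.*

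*(a) If $|S|\le M$ and $\|e\|\le\varepsilon M$, then $|S^+|_{\rm s}\le\eta M$.*

*(b) If $S$ is expanding and $\|e\|\le\varepsilon|S|$, then $S^+$ is expanding and $|S^+|\ge\kappa|S|$.*

*(c) A restart preserves $|S|_{\rm u}$ and does not increase $|S|$. The state at rest at $v$ is expanding if $v\in\operatorname{range}P$. Whenever that state is expanding, $\|v\|\le C\|Pv\|$.*

*For a scalar $H\le-\gamma$, the norm and $\varepsilon$ do not depend on $H$.*

*Proof.* The error moves the new state by $O(\|e\|)$. So for (a) and (b) it suffices to take $e=0$ and show that $|S^+|_{\rm s}\le\eta'|S|$ for some $\eta'<\eta$, and that $|S^+|_{\rm u}\ge(1+\beta\gamma/2)|S|$ when $S$ is expanding.

*NAG.* Put $\bar y=(I-P)y$, $\bar v=(I-P)(y-y^-)$ and $E^2=\langle\bar y,\beta H\bar y\rangle+\|\bar v\|^2$. For $\eta'\in(1,\eta)$ define
$$|S|_{\rm u}=\|Py\|,\qquad|S|_{\rm s}=\max\{\|Py^-\|,\ E+(\eta'-1)\|\bar y\|\}.$$
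In an eigendirection of $\beta H$ with eigenvalue $h\in[0,1]$, and with $v=y-y^-$, expansion gives
$$h(y^+)^2+(v^+)^2=hy^2+\vartheta^2(1-h)v^2-h^2(1-h)z^2.$$
Hence $E^+\le E$ and $\|\bar y^+\|\le\|\bar y\|+E$, which gives the first bound. If $S$ is expanding, then $\|Pz\|\ge(1+\vartheta)\|Py\|-\vartheta\|Py^-\|\ge\|Py\|$. Therefore $\|Py^+\|\ge(1+\beta\gamma)\|Py\|$.

*APG.* In an orthonormal eigenbasis, define
$$|S|_{\rm u}=\|Px\|_\infty,\qquad |S|_{\rm s}=\max\{\|(I-P)x\|_\infty,\ 2\|w\|_\infty\}.$$
In a coordinate with $h\ge0$, $x^+$ is a convex combination of $x$ and $-(1-\alpha)w$. In every coordinate, $2|w^+|\le(1-\alpha)|S|+\frac38\alpha|S|$. Thus $|S^+|_{\rm s}\le|S|$. If $S$ is expanding, take a coordinate that attains $|S|_{\rm u}$. There $|w|\le|x|/2$, so $|x^+|\ge(1+\beta\gamma/2)|x|$.

Part (c) and the last assertion follow from the definitions. ∎

The same estimates show that
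$$|p_j|\le1\quad\text{on }[0,\beta L].\tag{4}$$

**Proof of Lemma 1.** Choose $\gamma>0$ so that the negative eigenvalues of $H$ are at most $-2\gamma$. Choose $1<\eta<\eta^2<\kappa<1+\beta\gamma/2$. Constants $C$ below do not depend on $\delta$. If a run stays in $B_\delta$, its query points stay in $B_{3\delta}$. For APG this follows from $\|w\|\le\beta\max\|\nabla f(z)\|\le\frac18\max\|z-x^*\|$, the maxima being over earlier query points.

*Step 1: slow growth.* Assume $g\ne0$, since otherwise the run is constant. Let $S_k$ be the state minus the state at rest at $\xi$. It follows the recursion of Lemma 2 with $\|e_k\|\le\|g\|+\frac\varepsilon2|S_k|$ when $\delta$ is small. Put $M_k=\max\{|S_k|,2\|g\|/\varepsilon\}$, so that $\|e_k\|\le\varepsilon M_k$.

By (b) and (c), an expanding state of norm at least $2\|g\|/\varepsilon$ would grow geometrically forever. So no such state occurs, before or after a restart. Then (a) gives $M_{k+1}\le\eta M_k$, and hence $|S_k|\le C\eta^k\|g\|$.

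*Step 2: the unstable part of the gradient is quadratically small.* Let $\Pi(\xi)$ project onto the eigenspaces of $\nabla^2f(\xi)$ with eigenvalues at most $-\gamma$. By the spectral gap, $\Pi$ is Lipschitz on $B_\delta$, and $\Pi(x^*)=P$.

Let $v$ be a unit eigenvector of $\nabla^2f(\xi)$ with eigenvalue $\omega\le-\gamma$. Apply the affine function $X(x)=\langle v,x-\xi\rangle+\langle v,g\rangle/\omega$ to the run. The result follows the scalar recursion with curvature $\omega$. By Step 1, its errors satisfy
$$|\langle v,\nabla f(z_k)-g-\nabla^2f(\xi)(z_k-\xi)\rangle|\le C\eta^{2k}\|g\|^2\le C\kappa^k\|g\|^2.$$
The initial scalar state is expanding. If $\varepsilon|X(\xi)|\ge C\|g\|^2$, then (b) shows inductively that the $k$-th scalar state has norm at least $\kappa^k|X(\xi)|$. This contradicts boundedness. Consequently
$$\|\Pi(\xi)g\|\le C\|g\|^2.\tag{5}$$
Since $\|\Pi(\xi)-P\|\le C\delta$ and $\|g\|\le L\delta$, part 1 follows.

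*Step 3: two runs.* While the restart times agree, the difference of the two states follows Lemma 2 with $\|e\|\le\varepsilon|S|$. It is expanding initially, so it stays expanding and grows by a factor $\kappa$ per step. This proves the first assertion of part 2 and the first inequality of (2).

For $v=\xi_t'-\xi_t$ it also gives $\|v\|\le C\|Pv\|$. Let $g,g'$ be the gradients at $\xi_t,\xi_t'$. Then $\Pi(\xi_t)(g'-g)=PHv+O(\delta\|v\|)$. Applying (5) at both points gives
$$\|v\|\le C\|\Pi(\xi_t)(g'-g)\|\le C\big(\|g\|^2+\|g'\|^2+\|v\|\|g'\|\big)\le C\|g\|^2+C\delta\|v\|.$$
For small $\delta$ the last term can be absorbed. ∎

## Appendix B: Proof of Theorem 1

*Step 1: a weighted norm.* Let $a_1<\dots<a_n$ be the distinct nonnegative eigenvalues of $\beta H$, and let $v_i$ be the corresponding components of a vector $v$. Put
$$\Phi(v)=\|Pv\|^2+\sum_iM^i\|v_i\|^2.$$
For a unit vector $v$ with $Pv=0$, let $\nu_v$ have mass $\|v_i\|^2$ at $a_i$. We claim that there are $M>1$ and $\theta<1$ such that all such $v$ satisfy
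$$\sum_{j\in J(\nu_v)}\kappa^{-(j-\iota)}\,\Phi\big(p_{j-\iota}(\beta H)v\big)\le\theta\,\Phi(v).\tag{6}$$

Define $k_i(\nu)=\sum_{j\in J(\nu)}\kappa^{-(j-\iota)}p_{j-\iota}(a_i)^2$ on the simplex of measures on $\{a_1,\dots,a_n\}$. We always have $j-\iota\ge1$, since $\tau_1<0$ for FV and GR. By (4), $k_i\le1/(\kappa-1)$. Each condition $j\in J(\nu)$ is closed in $\nu$ and the series converges uniformly, so $k_i$ is upper semicontinuous. By (K), $k_i\le1/\kappa$ if $\nu$ has no mass above $a_i$.

Fix $\theta_0\in(1/\kappa,1)$. By compactness there is $\varepsilon_0>0$ such that $k_i(\nu)\le\theta_0$ whenever the mass above $a_i$ is at most $\varepsilon_0$. If that mass exceeds $\varepsilon_0$, then $M^i\|v_i\|^2\le\Phi(v)/(M\varepsilon_0)$. The left side of (6) is therefore
$$\sum_iM^i\|v_i\|^2k_i(\nu_v)\le\Big(\theta_0+\frac{n}{(\kappa-1)M\varepsilon_0}\Big)\Phi(v).$$
Taking $M$ large proves the claim.

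*Step 2: a covering.* Fix a line parallel to a nonzero vector in $\operatorname{range}P$, and consider its points whose runs stay in $B_\delta$. Only countably many of them restart finitely often, by part 2 of Lemma 1. Let $W$ be the set of the others.

For a word $\sigma=(q_1,\dots,q_t)$, let $W_\sigma\subset W$ consist of the points whose first $t$ periods have these lengths. Choose a representative of each nonempty $W_\sigma$, and let $g_\sigma$ be the gradient at its $t$-th checkpoint. Put
$$m_\sigma=\kappa^{-(q_1+\dots+q_t)}\Phi(g_\sigma),$$
and put $m_\sigma=0$ if $W_\sigma$ is empty. By (2), $\operatorname{diam}W_\sigma\le Cm_\sigma$.

Fix $\theta'\in(\theta,1)$. We claim that for small $\delta$, on every such line and for every $\sigma$,
$$\sum_qm_{\sigma q}\le\theta'm_\sigma.\tag{7}$$
If $g_\sigma=0$, then $W_\sigma$ is a single point, its run is constant from $\xi_t$ on, and (7) holds.

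Suppose (7) fails along a sequence with $\delta\to0$ and $g_\sigma\ne0$. Pass to a subsequence on which $g_\sigma/\|g_\sigma\|\to v$. Part 1 of Lemma 1 gives $Pv=0$. By (2), the representative of $W_{\sigma q}$ has gradient $g_\sigma+O(\|g_\sigma\|^2)$ at its $t$-th checkpoint, uniformly in $q$. This has two consequences.

- By part 1 of Lemma 1, $m_{\sigma q}/m_\sigma\le C(\eta^2/\kappa)^q$, which is summable in $q$.
- Fix $q$ and suppose that $W_{\sigma q}$ is nonempty for infinitely many terms of the sequence. Along those terms, (1) gives $g_{\sigma q}/\|g_\sigma\|\to p_q(\beta H)v$, and also $q+\iota\in J(\nu_v)$.

The reverse Fatou lemma and (6) now give $\limsup\sum_qm_{\sigma q}/m_\sigma\le\theta$. This contradiction proves (7).

Iterating (7), the sets $W_\sigma$ with $t$ letters cover $W$ and have total diameter at most $C\theta'^{\,t}m_\emptyset\to0$. So $W$ has length zero. The set of initial points whose runs stay in $B_\delta$ is Borel, and Fubini's theorem shows that it is null. ∎

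## Appendix C: Proof of Theorem 2

For NAG with $a=1$, all $p_q(a)$ with $q\ge1$ vanish and (K) is trivial. So assume $a<1$. Let $j_0\le\infty$ be the first index for which $p_{j_0}$ has a zero in $[0,a]$. Call $j$ *early* if $j<j_0$, and *late* otherwise.

**Lemma 3.** *Let $(c_1,c_2)=(1/4,3/4)$ for NAG and $(c_1,c_2)=(0.42,0.56)$ for APG.*

1. *For early $j\ge1$, both $\Delta_j$ and $r_{j-1}$ are positive on $[0,a]$.*
2. *If $j$ is early and $p_j(b)\le1/2$ for some $b\in[0,a]$, then $p_j(a)^2\le c_1$. This applies to $j=j_0-1$ when $j_0<\infty$.*
3. *For the tests in Theorem 2, the terms of (K) with $j-\iota$ late sum to at most $c_2$.*

**Proof of Theorem 2.** If $J(\nu)\subset\{N\}$, then (K) follows from (4). Assume this is not the case.

For FV and GR, part 1 gives $\tau_j<0$ on $[0,a]$ for early $j$. So all elements of $J(\nu)$ are late, and each $j-\iota$ is late or equals $j_0-1$. The sum is at most $c_1+c_2\le1$.

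For GN$_\rho$, our assumption excludes the point mass at $0$. By part 1, $T$ is then strictly increasing on the early indices. If $J(\nu)$ has no early element, use part 3. Otherwise let $j<N$ be its first element. Since $T(j)\ge0$ and $\rho\le1/2$, part 2 gives $p_j(a)^2\le c_1$.

If $j+1$ is early, then $T(j+1)>0$. Hence $J(\nu)\subset\{j,j+1\}$, and the sum is at most $2c_1\le1$ because $0<p_{j+1}(a)\le p_j(a)$. If $j+1$ is late, the sum is at most $c_1+c_2\le 1$. ∎

### C.1 Proof of Lemma 3 for APG

Run (3) with $\beta\nabla f(z)=bz$, where $0\le b\le a\le1/8$, from $x_0=1$ and $w_0=0$. Then $x_j=p_j(b)$ and $z_j=r_j(b)$. With $h_j=(1+\alpha_j)b\le5/24$,
$$x_{j+1}=(1-h_j)x_j-h_j(1-\alpha_j)w_j,\qquad w_j=b\sum_{i<j}\frac{2(i+2)}{(j+1)(j+2)}z_i.\tag{8}$$
The kernel in the second formula has row sums at most $1$ and column sums $2$.

For early $j$, induction gives $w_j\ge0$ and $z_j>0$. Since $\Delta_j=(1+\alpha_{j-1})r_{j-1}$, part 1 follows. Moreover $z_j\le1+w_j$, so $w_j\le b/(1-b)\le8b/7$.

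Put $\pi_j(b)=\prod_{i<j}(1-h_i)$, which is positive and decreasing in $b$. By (8),
$$\pi_j(b)-8b/7\le p_j(b)\le\pi_j(b)\qquad(j\le j_0).$$
Hence $p_j(a)\le p_j(b)+8a/7$ for $j\le j_0$. As $(\frac12+\frac17)^2<0.42$, this gives the first statement of part 2. At a zero $b$ of $p_{j_0}$, (8) gives $p_{j_0-1}(b)\le\frac5{19}\cdot\frac17<\frac12$, which gives the second. The same bounds show that $|p_{j_0}(a)|\le8a/7$.

Now take $b=a>0$. Convexity and $(1+\alpha)(1-\alpha)^2\le1$ give
$$x_{j+1}^2\le(1-a)x_j^2+aw_j^2.\tag{9}$$
Use $\ell^2$ norms over any initial segment of indices. Summing (9) gives $\|x\|^2\le1/a+\|w\|^2$. The Schur test in (8) gives $\|w\|\le\sqrt2a(\|x\|+\|w\|)$. Together these yield
$$\|w\|^2\le\frac{2a}{1-2\sqrt2a}<0.39.$$
Summing (9) from $j_0$ gives $\sum_{j\ge j_0}p_j(a)^2\le\frac{64}{49}a+0.39<0.56$. ∎

### C.2 Proof of Lemma 3 for NAG

We use standard properties of the Legendre polynomials $P_j$ and of their derivatives, which are the Gegenbauer polynomials of index $3/2$ [Szegő, 1975]. The recursion of NAG reads
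$$(j+2)p_{j+1}(b)=(1-b)\big((2j+1)p_j(b)-(j-1)p_{j-1}(b)\big).\tag{10}$$
Comparison with the Gegenbauer recurrence gives, for $j\ge1$ and $c=\sqrt{1-b}$,
$$p_j(b)=c^{j+1}\frac{2P_j'(c)}{j(j+1)},\qquad r_{j-1}(b)=\frac{p_j(b)}{1-b}.$$
In particular $j_0\ge3$.

*Parts 1 and 2.* Part 1 follows from $\Delta_1=1$ and $\Delta_{j+1}=r_j+\frac{j-1}{j+2}\Delta_j$. All zeros of $p_j$ lie in $(0,1]$, so an early $p_j$ is nonincreasing on $[0,a]$. At a zero of $p_{j_0}$, (10) and (4) give $p_{j_0-1}\le1/2$. This proves part 2.

*Part 3, Step 1: the size of late terms.* Write $a=\sin^2\theta$ with $0<\theta<\pi/2$. For a late $q$ put $n=q+\frac12$ and $t_q=n\theta$. We show that
$$t_q\ge3.8,\qquad p_q(a)^2\le\frac{2.8}{\max\{t_q,4.8\}^3}.\tag{11}$$

The function $U(\phi)=\sin^{3/2}\!\phi\;P_q'(\cos\phi)$ solves
$$U''+VU=0,\qquad V=n^2-\frac3{4\sin^2\phi}.$$
By interlacing of zeros, its first positive zero $\phi_1$ is at most $\theta$. Sturm comparison with $\sqrt\phi J_1(n\phi)$ shows that $n\phi_1$ is at least the first positive zero of the Bessel function $J_1$, which exceeds $3.8$.

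On $[\phi_1,\pi/2]$ we then have $n\sin\phi\ge3.5\sin(3.8/3.5)>3$, so $V\ge\frac{11}{12}n^2$. The function $E=VU^2+U'^2$ is nondecreasing there, because $E'=V'U^2$. At $\pi/2$ it equals $q^2(q+1)^2P_q(0)^2$ for even $q$, and $(n^2-\frac34)q^2P_{q-1}(0)^2$ for odd $q$. The Wallis bound $P_k(0)^2\le\frac{2}{\pi(k+1/2)}$ and $q\ge3$ give, in both cases,
$$E\le\bar E:=\frac{161}{160}\cdot\frac{2q^2(q+1)^2}{\pi n}.$$
Thus $U(\theta)^2\le\frac{12}{11}\bar E/n^2$. Integrating $U'$ from $\phi_1$ also gives $U(\theta)^2\le\bar E(t_q-3.8)^2/n^2$.

Use $\cos^{2q+2}\theta/\sin^3\theta\le\theta^{-3}$ and $\frac{12}{11}\cdot\frac{161}{160}\cdot\frac8\pi<2.8$. We obtain
$$p_q(a)^2\le2.8\,t_q^{-3}\min\{1,(t_q-3.8)^2\}.$$
Since $(t-3.8)^2/t^3$ increases on $[3.8,4.8]$, (11) follows.

Let $Z(t)$ count the $j\in J(\nu)$ for which $q=j-\iota$ is late and $t_q\le t$. By (11), the sum in part 3 is at most
$$\int_{4.8}^\infty8.4\,t^{-4}Z(t)\,dt.\tag{12}$$
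If $\theta\ge1/7$, then $Z(t)\le1+7(t-3.8)$, and (12) is less than $0.63$.

*Part 3, Step 2: the number of ties.* Assume now $\theta<1/7$, so that $1-a\ge48/49$. For $b\in[0,a]$ and $x\in[-1,1]$ put
$$\zeta=1-b+ix\sqrt{b(1-b)}.$$
Let $\mathbb E_1$ and $\mathbb E_2$ denote averages over $x$ with densities proportional to $(1-x^2)^{1/2}$ and $(1-x^2)^{3/2}$. The Laplace integral for Gegenbauer polynomials gives
$$p_s=(1-b)\,\mathbb E_1\zeta^{s-1},\qquad r_{s-1}=\mathbb E_1\zeta^{s-1}$$
for integers $s\ge1$. Using principal powers, these formulas define entire functions of $s$. The identity $\mathbb E_1[x\psi(x)]=\frac14\mathbb E_2[\psi'(x)]$ then gives
$$\Delta_s=(1-b)\Big(\mathbb E_1\zeta^{s-2}+\frac{(s-2)(1-b)}4\,\mathbb E_2\zeta^{s-3}\Big).$$
These extensions agree with the original polynomials at all integers $s\ge2$.

Integrating $\frac{d}{dx}[\zeta^{s-1}(1-x^2)^{3/2}]$ over $[-1,1]$ shows that (10) holds for all complex indices. At index $-2$ it gives $p_{-2}=p_{-3}$. Hence $\Delta_{-2}=0$, also for $b=0$ by continuity. It follows that the function
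$$h(s)=\frac{4T(s)}{s+2}\quad\text{for FV and GR},\qquad h(s)=T(s)\quad\text{for GN}_\rho$$
is entire.

We have $1-b\le|\zeta|\le1$ and $|\arg\zeta|\le\theta$. Put $\ell=-\log(1-a)\le7\theta/48$ and
$$\Gamma(s)=\exp\big(\theta|\operatorname{Im}s|+\ell\,(2-\operatorname{Re}s)_+\big).$$
Then $|p_s|$, $|p_{s-1}|$ and $|r_{s-1}|$ are at most $\Gamma$, and $|\Delta_s|\le(1+|s-2|/4)\Gamma$. On a circle $|s-2|=R\ge90$, all three tests therefore satisfy $|h|\le\frac54\Gamma^2$.

At the center, $|h(2)|\ge2/3$. Indeed $\tau_2\le-(48/49)^3$ for FV and GR, and $\tau_2\le\frac14-(48/49)^4$ for GN$_\rho$.

All but at most one of the indices counted by $Z(t)$ are zeros of $h$, and they satisfy $|j-2|\le t/\theta$. For $t\ge4.8$, apply (F2) with $R=et/\theta\ge90$:
$$Z(t)\le1+\log2+\frac{2R(2\theta+\ell)}\pi\le1.7+3.72\,t.$$
So (12) is at most
$$\frac{2.8\cdot1.7}{4.8^3}+\frac{4.2\cdot3.72}{4.8^2}<0.73.\qquad∎$$

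## Appendix D: Proofs of Theorem 3 and Corollary 1

*Part 1.* Countably many of the balls from Theorem 1 cover all strict saddles. Suppose a run converges to a strict saddle and restarts infinitely often. Then some checkpoint lies in the null set attached to one of these balls. So $\xi_0$ lies in the preimage of that null set under a finite composition of maps $R_q$. There are countably many compositions, and (F1) applies to each factor.

Restarts recur if $N<\infty$. They also recur under GN$_\rho$ when the run converges to a critical point, because the gradient tends to zero.

*Part 2.* The function $\det DR_q(0)$ is analytic in $\beta$ and equals $1$ at $\beta=0$, so it has countably many zeros. For any other $\beta$, $\det DR_q$ is a nonzero analytic function of $\xi$, and its zero set is null.

*Part 3.* There are countably many nondegenerate saddles, so we may fix one and place it at $0$. Take a regular $\beta<1/L$. By part 1, it suffices to consider runs that converge to $0$ during an infinite period.

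Put $X_j=(y_j,y_{j-1})$. By (F1), the runs with some $X_j=0$ start from a null set. For the others, $X_{j+1}=\mathcal AX_j+o(\|X_j\|)$, where
$$\mathcal A(y,y^-)=\big((I-\beta H)(2y-y^-),\ y\big).$$
The map $\mathcal A$ is invertible and diagonalizable. Each eigenvalue $a$ of $\beta H$ contributes the roots of $\zeta^2-2(1-a)\zeta+1-a$. For $a=\sin^2\theta>0$ they are $e^{\pm i\theta}\cos\theta$. For $a<0$ they are real, with $\zeta_+>1>\zeta_->0$. Each root determines $a$.

Exclude the $\beta$ for which some $\theta/\pi$ is rational or some $\cos\theta$ equals some $\zeta_-$. These $\beta$ are countable: the two moduli are analytic in $\beta$, and they behave differently as $\beta\to0$, like $1-O(\beta)$ and $1-\Theta(\sqrt\beta)$.

The limit points of $X_j/\|X_j\|$ form a compact set invariant under $X\mapsto\mathcal AX/\|\mathcal AX\|$. Iterating this map shows that the set contains a vector in the invariant subspace of a single modulus. Let $v$ denote an eigenvector of $H$ for the corresponding $a$. There are three cases.

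- *The modulus is $\cos\theta$.* By simplicity the subspace is a plane, on which $\mathcal A$ is conjugate to a multiple of an irrational rotation. So a multiple of $(0,v)$ is a limit point. From it, the limiting recursion gives $z=-v$ and $y^+=-(1-a)v$. Both FV and GR hold strictly for the quadratic model.
- *The modulus is $\zeta_-$.* The limit point is $(\zeta_-v,v)$. The iterate moves toward $0$ along a direction of negative curvature, and again both tests hold strictly.
- *The modulus is $\zeta_+$.* The limit point $(\zeta_+v,v)$ has $|X|_{\rm u}>|X|_{\rm s}$. So arbitrarily late states are expanding, and Lemma 2(b) contradicts convergence.

In the first two cases the actual test holds at some late step, which contradicts the period being infinite. ∎

*Corollary 1.* With FV and $\iota=1$,
$$f(\xi_{t+1})\le f(R_1(\xi_t))\le f(\xi_t)-\tfrac\beta2\|\nabla f(\xi_t)\|^2.$$
Since $N<\infty$, all iterates of the period lie within $C\|\nabla f(\xi_t)\|$ of $\xi_t$. By (F3), the run converges to a critical point. Part 1 of Theorem 3 finishes the proof. ∎

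## Appendix E: Proof of Theorem 4

Write $\varphi=\varphi_c$ and $u=ws^2$, with $w$ bounded. Then
$$\nabla\varphi=\big(s+(2w+4c)s^3+O(s^5),\ (1-3w)s^2+O(s^4)\big).$$
By induction over the steps,
$$R_q(s,ws^2)=\big(p_q(\beta)s+O(s^3),\ (p_q(-3\beta)w+b_q(\beta))s^2+O(s^4)\big),\tag{13}$$
where $b_q$ is a polynomial independent of $c$. For small $\beta$ and $q\in\{m,m+1\}$, a period therefore acts on $w$ by
$$w\mapsto w_q+\Lambda_q(w-w_q)+O(s^2),\qquad\Lambda_q=\frac{p_q(-3\beta)}{p_q(\beta)^2},\qquad w_q=\frac{-b_q(\beta)}{p_q(-3\beta)-p_q(\beta)^2}.$$

*Step 1: the two fixed points differ.* Write $p_q(\beta)=1-A_q\beta+B_q\beta^2+O(\beta^3)$. Expanding Algorithm 1 in $\beta$ gives
$$R_q=\mathrm{id}-A_q\beta\nabla\varphi+B_q\beta^2\,\nabla^2\varphi\,\nabla\varphi+O(\beta^3).$$
The second component of $\nabla^2\varphi\nabla\varphi$ is $(9w-1)s^2+O(s^4)$. Hence $b_q=-A_q\beta-B_q\beta^2+O(\beta^3)$, and
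$$\Lambda_q=1+5A_q\beta+O(\beta^2),\qquad w_q=\frac15+\frac\beta{25}\Big(A_q-\frac{2B_q}{A_q}\Big)+O(\beta^2).$$
For APG, the pairs $(A_q,B_q)$ at $q=1,2$ are $(\frac53,0)$ and $(\frac{19}6,2)$. The bracket takes the values $\frac53<\frac{217}{114}$. For NAG, the pairs at $q=2,3$ are $(2,1)$ and $(\frac{13}4,\frac72)$, and the values are $1<\frac{57}{52}$.

So for small $\beta$ we have $w_m<w_{m+1}$ and $1<\Lambda_q<16/15$.

*Step 2: an invariant cusp.* Write $w_m=\bar w-h$ and $w_{m+1}=\bar w+h$, and put $I=[\bar w-h/2,\bar w+h/2]$. Call a rule *balancing* if, for $w\in I$ and small $s\neq0$, it uses

- length $m$ when $w\le\bar w-h/10$,
- length $m+1$ when $w\ge\bar w+h/10$,
- one of these two lengths in between.

On $I$, the affine map for $m$ moves $w$ to the right by an amount in $(0,h/10)$. The affine map for $m+1$ moves $w$ to the left by such an amount. Each therefore sends the compact part of $I$ on which it may be used into the interior of $I$. This persists under the $O(s^2)$ errors if $|s|<s_0$, for some $s_0>0$ depending on $\beta$.

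By (13), for small $s_0$ each period keeps $s\ne0$ and contracts $|s|$ by a fixed factor. Thus the set $\{0<|s|<s_0,\ u/s^2\in I\}$ is invariant, and its runs converge to the origin. This set has nonempty interior. The rule in part 1 is balancing, which proves part 1.

*Step 3: GN$_\rho$ is balancing.* Take $\rho=p_m(\beta)$. As $\beta$ ranges over a small interval $(0,\beta_0)$, $\rho$ covers an interval $(\rho_0,1)$.

For $w\in I$ and $s\to0$, the ratio $\|\nabla\varphi(R_j)\|/\|\nabla\varphi\|$ tends to $p_j(\beta)$. Also $p_1(\beta)>\dots>p_{m+1}(\beta)>0$. So the test fails before step $m$, and it holds at step $m+1$ if that step is reached.

At step $m$ the terms of order $s^2$ cancel, and
$$\|\nabla\varphi(R_m)\|^2-\rho^2\|\nabla\varphi\|^2=2A_m\beta\,Q(w,c,\beta)\,s^4+O(s^6)$$
for a polynomial $Q$. By the expansion in Step 1, $Q(w,c,0)$ is the coefficient of $s^4$ in $\langle\nabla\varphi,(I_2-\nabla^2\varphi)\nabla\varphi\rangle$, where $I_2$ is the identity matrix. This gives
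$$Q(w,c,0)=-(2w+12c)-4(1-3w)+4(1-3w)^2=36w^2-14w-12c.$$
At $(w,c,\beta)=(\frac15,-\frac{17}{150},0)$ we have $Q=0$, $\partial_cQ=-12$ and $\partial_wQ=\frac25$.

Since $\bar w\to\frac15$ as $\beta\to0$, the implicit function theorem gives $c=c(\beta)$ with $Q(\bar w,c,\beta)=0$. For small $\beta$ we also have $\partial_wQ>0$ on $I$. So for small $s$, the test holds at step $m$ if $w\le\bar w-h/10$, and fails there if $w\ge\bar w+h/10$. The rule is balancing.

The numbers $c(\beta)$ stay bounded, so small $\beta$ is admissible. Finally, the $p_q$ have rational coefficients. If $\rho$ is transcendental then so is $\beta$, and $\det DR_q(0)=p_q(\beta)p_q(-3\beta)\neq0$ for all $q$. By analyticity, $\beta$ is regular. ∎
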